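# Locally modelled regression: exact almost complete rates and Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the locally modelled regression estimator at a fixed curve, for an independent sample and deterministic bandwidths. Its known almost complete rate rests on hypotheses that no continuous local model can satisfy when distances come from a seminorm of rank at least two. We replace them with one moment condition on standardised variables. For nondegenerate errors, we obtain the exact order and constant of the stochastic error, which involve a local leverage.

We then bound this leverage for every Gaussian variable in a separable Banach space, with a linear local model and the usual kernels. Under tail conditions on the errors and matching conditions on the bandwidth, the classical rate holds at almost every curve, up to a factor that is at most of order $\log\log n$. The factor disappears for a Hilbert norm, and an example shows that our bound on it is sharp in general.

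**Keywords:** functional data; locally modelled regression; almost complete convergence; Gaussian measures; small ball probabilities

**AMS Subject Classification:** 62G05; 62G20; 60G15

Local linear smoothing has been adapted to functional explanatory variables in several ways (Baíllo and Grané 2009; Berlinet, Elamine, and Mas 2011; Ferraty and Nagy 2022). One of the simplest is the locally modelled regression estimator (LMRE) of Barrientos-Marin, Ferraty, and Vieu (2010), hereafter BFV. It fits a line in one real feature $\beta$ of the curves, and weights the curves by their distance to the target $\chi$. For a regression operator $m$ that is Hölder of order $\nu$, Theorem 4.2 of BFV states that

$$m_{\rm LMRE}(\chi)-m(\chi)=O(h^\nu)+O_{\rm a.co.}\left(\sqrt{\frac{\log n}{n\varphi_\chi(h)}}\right),\tag{1}$$

where $h$ is the bandwidth and $\varphi_\chi(h)$ is a small ball probability.

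Later work has dealt with asymptotic normality (Zhou and Lin 2016), nearest-neighbour bandwidths (Attouch, Laksaci, and Rafaa 2017) and dependent data (Leulmi and Messaci 2018; Matsuoka and Torrent 2026). The last of these papers still assumes, as BFV do, that $|\beta|$ is comparable to the distance. For a seminorm of rank at least two, this excludes every projection, although projections are the features that BFV use in practice.

Results that allow projections restrict the design in other ways. Ferraty and Nagy (2022) obtain rates in probability, for kernels with $K(1)>0$, under a nondegeneracy hypothesis on conditional moments. The closest Gaussian result is that of Jirak, Kneip, Meister, and Pahl (2025, Lemma 3.1 and Proposition 3.1), whose aim is to get fast rates for very smooth operators. They bound the analogue of our leverage for the uniform kernel and polynomials in the principal components. Their condition requires the standardised scores of $\chi$ to be uniformly $O(h)$, and in infinite dimension such curves form a null set.

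This paper improves on (1) in two steps. First, we remove the three structural hypotheses of BFV and find the exact size of the stochastic term under a moment condition. Second, we settle the Gaussian case with a linear feature, with no assumption on the covariance or on the decay of $\varphi_\chi$. Under the kernel, error and bandwidth conditions of Section 3.2, the rate (1) holds at almost every $\chi$ for a Hilbert norm. For an arbitrary continuous seminorm it holds after multiplication by $\log\log(1/\varphi_\chi(h))$, and no factor of smaller order works for all Gaussian designs.

Section 1 recalls the estimator and the earlier hypotheses. Section 2 introduces the leverage. The results are stated in Section 3 and discussed in Section 4. All proofs are in the appendices.

## 1. Position of the problem

Let $(\mathcal X_i,Y_i)_{i\le n}$ be independent copies of $(\mathcal X,Y)\in\mathcal H\times\mathbb R$, where
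$$Y=m(\mathcal X)+\varepsilon,\qquad \mathbb E(\varepsilon|\mathcal X)=0.$$
Fix $\chi\in\mathcal H$ and two measurable locating functions $\delta(\cdot,\chi)$ and $\beta(\cdot,\chi)$ that vanish at $\chi$. Write
$$d=|\delta(\mathcal X,\chi)|,\qquad \beta=\beta(\mathcal X,\chi),\qquad \varphi_\chi(h)=P(d\le h).$$
The kernel $K$ is bounded, measurable, nonnegative and zero outside $[0,1]$. The estimator $m_{\rm LMRE}(\chi)$ is the intercept $a_0$ in
$$\min_{a_0,a_1}\ \sum_{i=1}^n(Y_i-a_0-a_1\beta_i)^2K(d_i/h).$$
We set it to $0$ if the minimiser is not unique. As usual, $\xi_n=O_{\rm a.co.}(x_n)$ means that $\sum_nP(|\xi_n|>Cx_n)<\infty$ for some $C$.

The structural hypotheses of BFV, with their labels and in the form in which they are used, are as follows.

(**H3**) $M_1|\delta(x,\chi)|\le|\beta(x,\chi)|\le M_2|\delta(x,\chi)|$ for all $x$, with $M_1>0$.

(**H6**) $\mathbb E(K(d/h)d^2)\ge Ch^2\varphi_\chi(h)$, with $C>0$.

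(**H7**) $h\,\mathbb E(\beta1_{d\le h})=o(\mathbb E(\beta^21_{d\le h}))$.

Appendix 1 shows that they are incompatible when $\beta(\cdot,\chi)$ is continuous and the distance is a seminorm of rank at least two. It also shows that the assumption (**H8**) of BFV, continuity of all conditional moments of $Y$, is too weak for (1). Some quantitative tail condition is therefore needed.

## 2. The local leverage

### 2.1. *Standardising the local model*

Let $P_h$ and $\mathbb E_h$ denote probability and expectation given $d\le h$. Put
$$\kappa=\frac{K(d/h)}{\mathbb E_hK(d/h)},\qquad \mu_h=\mathbb E_h\kappa\beta,\qquad s_h^2=\mathbb E_h\kappa(\beta-\mu_h)^2,\qquad Z=\frac{\beta-\mu_h}{s_h}.$$
With $\rho_h=\mu_h/s_h$, define the *leverage* and the *equivalent weight* by
$$L_h=\sqrt{1+\rho_h^2},\qquad w=\kappa(1-\rho_hZ).$$
Direct computation gives
$$\mathbb E_hw=1,\qquad \mathbb E_hw\beta=0,\qquad \mathbb E_h\kappa(1-\rho_hZ)^2=L_h^2.\tag{2}$$
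The bias and variance terms will be
$$B_h=\mathbb E_h\,w\,(m(\mathcal X)-m(\chi)),\qquad V_h=\mathbb E_h\,w^2\varepsilon^2.$$
For the uniform kernel we write $\mu_h^\circ,s_h^\circ,\rho_h^\circ$ in place of $\mu_h,s_h,\rho_h$.

### 2.2. *Interpretation*

The weight $w$ is the counterpart of the equivalent kernel of local polynomial regression (Fan and Gijbels 1996). The fitted line is read at $\beta=0$, which lies $|\rho_h|$ standard deviations from the centre of the local data. Thus $L_h$ measures how far the estimator extrapolates.

Neither $L_h$ nor $|Z|$ changes when $\beta$ is rescaled. We can therefore allow $s_h$ to be much smaller than $h$, which the earlier analysis does not.

## 3. Asymptotic properties

### 3.1. *General designs*

Let $h=h_n$ be deterministic, and put
$$N_n=n\varphi_\chi(h),\qquad u_n=\sqrt{\frac{\log n}{N_n}},\qquad U=(1+\kappa)(1+|Z|)(1+|Z|+|\varepsilon|).$$

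(**A1**) $h\to0$, $u_n\to0$, $\mathbb EK(d/h)>0$ and $0<s_h<\infty$.

(**A2**) $\omega(h):=\sup\{|m(x)-m(\chi)|:|\delta(x,\chi)|\le h\}\to0$.

(**A3**) There are $T_n>0$ such that $\sum_nN_nP_h(U>T_n)<\infty$ and, for every $a>0$,
$$\limsup_n\mathbb E_h\big(U^3e^{au_n\min(U,T_n)}\big)<\infty.$$

The Hölder condition of BFV gives $\omega(h)=O(h^\nu)$. Each of the following simpler conditions implies (**A3**), as shown in Appendix 1.

(**A3**$_P$) $\mathbb E_hU^p=O(1)$ and $\sum_nN_nu_n^p<\infty$, for some $p\ge3$.

(**A3**$_E$) $\mathbb E_h\exp(\eta U^{1/\alpha})=O(1)$ and $N_n/(\log n)^{2\alpha-1}\to\infty$, for some $\eta>0$ and $\alpha\ge1$.

**THEOREM 3.1** *Assume* (**A1**)–(**A3**).

(i) *We have $m_{\rm LMRE}(\chi)-m(\chi)=B_h+O_{\rm a.co.}(L_hu_n)$, with*
$$|B_h|\le L_h\inf_{a\in\mathbb R}\big\{\mathbb E_h\kappa\,(m(\mathcal X)-m(\chi)-a\beta)^2\big\}^{1/2}\le L_h\,\omega(h).$$

(ii) *If also $\mathbb E(\varepsilon^2|\mathcal X)\ge\sigma^2>0$, then $V_h\asymp L_h^2$, and the series*
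$$\sum_nP\Big(|m_{\rm LMRE}(\chi)-m(\chi)-B_h|>t\,u_n\sqrt{2V_h}\Big)$$
*converges for $t>1$ and diverges for $0<t<1$. The same holds without the absolute value.*

The design estimates used in the proof of BFV make $\kappa$, $Z$ and $L_h$ bounded (Appendix 1). In that setting, if the errors have a bounded conditional exponential moment, part (i) gives (1) under the original bandwidth condition $u_n\to0$. It also shows that only the departure of $m$ from the local model creates bias. Part (ii) shows that neither the leverage nor the logarithm can be dropped.

### 3.2. *Gaussian designs*

We now give conditions that involve neither conditional moments of the design nor the shape of $\varphi_\chi$.

(**G1**) $\mathcal H$ is a separable Banach space, and $\mathcal X$ has a centred Gaussian law $\gamma$ with support $\mathcal H$.

(**G2**) $|\delta(x,\chi)|=\|x-\chi\|$ for a nonzero continuous seminorm, and $\beta(x,\chi)=\theta(x-\chi)$ for a nonzero continuous linear functional $\theta$.

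(**G3**) $K$ is nonincreasing on $[0,1]$, $K(0)>0$, and $K^{1/b}$ is concave on $[0,1]$ for some $b>0$.

(**G4**) $h\to0$, and one of the following holds:

- $\mathbb E(e^{\eta|\varepsilon|}|\mathcal X)\le C$ for some $\eta>0$, and $N_n/(\log n)^{2b+3}\to\infty$;
- $\mathbb E(|\varepsilon|^p|\mathcal X)\le C$ for some $p\ge3$, and $\sum_nN_nu_n^p<\infty$.

Any Gaussian variable in a separable Banach space satisfies (**G1**) after translation and restriction to its support. The uniform, triangle and quadratic kernels satisfy (**G3**) with $b=1$. The first bandwidth condition in (**G4**) is stronger than $u_n\to0$ by a power of $\log n$.

We speak of the *Hilbert case* when $\mathcal H$ is a Hilbert space and $\|\cdot\|$ is its norm. In that case $\lambda_j>0$ denote the covariance eigenvalues, and $\chi_j,\theta_j$ the coordinates of $\chi,\theta$ in an orthonormal eigenbasis. Finally, let
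$$\Lambda_\chi(h)=\log\log\frac1{\varphi_\chi(h)}.$$

**THEOREM 3.2** *Assume* (**G1**)–(**G3**). *There is a constant $C_b$, depending only on $b$, with the following properties.*

(i) *For all $h,t>0$,*
$$\gamma\{\chi:L_h>C_b(1+t)\}\le2e^{-t}.$$

(ii) *For $\gamma$-almost every $\chi$, $\limsup_{h\to0}L_h/\Lambda_\chi(h)\le C_b$.*

(iii) *In the Hilbert case, $L_h\to1$ as $h\to0$ for $\gamma$-almost every $\chi$. This also holds for every $\chi$ such that $\sum_j|\theta_j\chi_j|/\sqrt{\lambda_j}<\infty$.*

The last condition holds at every curve if $\theta$ is a finite combination of eigenfunctions.

**THEOREM 3.3** *Assume* (**G1**)–(**G3**). *There is a set of curves of $\gamma$-measure one, not depending on $m$, the errors or the bandwidths, with the following property. If $\chi$ is in this set and* (**A2**) *and* (**G4**) *hold, then*
$$m_{\rm LMRE}(\chi)-m(\chi)=O\big(\Lambda_\chi(h)\,\omega(h)\big)+O_{\rm a.co.}\big(\Lambda_\chi(h)\,u_n\big),\tag{3}$$
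*and $\Lambda_\chi(h)\le\log\log n$ for large $n$.*

*In the Hilbert case, $\Lambda_\chi(h)$ can be replaced by $1$ at every curve covered by Theorem 3.2(iii). In particular, (1) holds at those curves if $\omega(h)=O(h^\nu)$.*

**THEOREM 3.4** *There is a design satisfying* (**G1**)–(**G3**), *with the uniform kernel, that has the following property. Let the errors be standard normal and independent of $\mathcal X$. For $\gamma$-almost every $\chi$ and every $\nu>0$, there are an operator $m$ with $\omega(h)\le h^\nu$, bandwidths satisfying* (**G4**), *and $c>0$ such that*
$$\sum_nP\Big(m_{\rm LMRE}(\chi)-m(\chi)>c\,\Lambda_\chi(h)\,(h^\nu+u_n)\Big)=\infty.$$

So the order of the factor in (3) is optimal over Gaussian designs, and (1) can fail for such a design.

### 3.3. *Outline of the proofs*

Theorem 3.1 follows by linearising the normal equations and applying the next lemma. For a function $f_n$ of $(\mathcal X,\varepsilon)$, let
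$$D_n(f_n)=\frac1{N_n}\sum_{i=1}^n1_{d_i\le h}\,f_n(\mathcal X_i,\varepsilon_i)-\mathbb E_hf_n.$$

**LEMMA 3.5** *Assume* (**A1**) *and* (**A3**), *and let $|f_n|\le U$ on $\{d\le h\}$.*

(i) *$D_n(f_n)=O_{\rm a.co.}(u_n)$.*

(ii) *Suppose that $\mathbb E_hf_n=0$ and that $v_n=\mathbb E_hf_n^2$ is bounded away from zero. For either sign, $\sum_nP(\pm D_n(f_n)>tu_n\sqrt{2v_n})$ converges if $t>1$ and diverges if $0<t<1$.*

Its proof is a standard moderate deviation argument. Related large deviation results for the local constant estimator are in Cherfi (2011) and Louani and Ould Maouloud (2011).

For Gaussian designs, log-concavity gives the moment condition and reduces the study of $L_h$ to the uniform kernel.

**LEMMA 3.6** *Under* (**G1**)–(**G3**), *$\varphi_\chi$ is positive and continuous on $(0,\infty)$, with $\varphi_\chi(0+)=0$. There are $\eta_b,C_b>0$ such that, for all $\chi$ and $h$, we have $\mathbb EK(d/h)>0$, $0<s_h<\infty$,*
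$$\mathbb E_h\exp\{\eta_b(\kappa^{1/b}+|Z|)\}\le C_b\qquad\text{and}\qquad L_h\le C_b(1+|\rho_h^\circ|).$$

The key step is the following inequality, which does not depend on the dimension or on the radius.

**LEMMA 3.7** *Assume* (**G1**)–(**G2**). *Fix $h>0$ and a Borel set $A\subset\mathcal H$, and let*
$$\pi(\chi)=P\big(\mathcal X-\chi\in A\ \big|\ \|\mathcal X-\chi\|\le h\big).$$
*If $\gamma\{\pi\ge1/2\}\ge1/2$, then $\gamma\{\pi<q\}\le q$ for all $q\in(0,1/2]$.*

Applied to half-spaces, the lemma shows that a typical curve has a fair share of its neighbours on each side, which bounds the leverage at one radius. Applied to smaller balls, it yields a deterministic sequence of radii that controls all radii at once. The Hilbert case uses instead an exact formula for $\mu_h^\circ$.

## 4. Perspectives and conclusion

Under a moment condition, the design affects the order of the stochastic error only through the small ball probability and the leverage. For Gaussian curves and linear features, the leverage is controlled at almost every target. This includes kernels that vanish at the edge of the ball.

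The results are pointwise and concern independent data, with a deterministic bandwidth and direction. Data-driven choices remain to be studied. In the example of Theorem 3.4, $\theta$ is continuous on $\mathcal H$ but is not dominated by the seminorm. Outside the Hilbert case, we do not know whether such domination allows a smaller factor than $\Lambda_\chi(h)$.

## References

Attouch, M., Laksaci, A., and Rafaa, F. (2017), 'Estimation locale linéaire de la régression non paramétrique fonctionnelle par la méthode des k plus proches voisins', *Comptes Rendus Mathématique*, 355, 824–829.

Baíllo, A., and Grané, A. (2009), 'Local Linear Regression for Functional Predictor and Scalar Response', *Journal of Multivariate Analysis*, 100, 102–111.

Barrientos-Marin, J., Ferraty, F., and Vieu, P. (2010), 'Locally Modelled Regression and Functional Data', *Journal of Nonparametric Statistics*, 22, 617–632.

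Berlinet, A., Elamine, A., and Mas, A. (2011), 'Local Linear Regression for Functional Data', *Annals of the Institute of Statistical Mathematics*, 63, 1047–1075.

Bogachev, V.I. (1998), *Gaussian Measures*, Providence: American Mathematical Society.

Borell, C. (1974), 'Convex Measures on Locally Convex Spaces', *Arkiv för Matematik*, 12, 239–252.

Borell, C. (1975), 'The Brunn–Minkowski Inequality in Gauss Space', *Inventiones Mathematicae*, 30, 207–216.

Caffarelli, L.A. (2000), 'Monotonicity Properties of Optimal Transportation and the FKG and Related Inequalities', *Communications in Mathematical Physics*, 214, 547–563.

Cherfi, M. (2011), 'Large Deviations Theorems in Nonparametric Regression on Functional Data', *Comptes Rendus Mathématique*, 349, 583–585.

Dembo, A., and Zeitouni, O. (1998), *Large Deviations Techniques and Applications* (2nd ed.), New York: Springer.

Fan, J., and Gijbels, I. (1996), *Local Polynomial Modelling and its Applications*, London: Chapman & Hall.

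Ferraty, F., and Nagy, S. (2022), 'Scalar-on-Function Local Linear Regression and Beyond', *Biometrika*, 109, 439–455 (arXiv:1907.08074).

Fischer, A., Gaunt, R.E., and Swan, Y. (2023), 'Stein's Method of Moments for Truncated Multivariate Distributions', arXiv:2312.09344.

Jirak, M., Kneip, A., Meister, A., and Pahl, M. (2025), 'Nonparametric Local Polynomial Regression for Functional Covariates', arXiv:2504.05819.

Kuelbs, J., and Li, W.V. (1998), 'Some Shift Inequalities for Gaussian Measures', in *High Dimensional Probability*, Basel: Birkhäuser, pp. 233–243.

Leulmi, S., and Messaci, F. (2018), 'Local Linear Estimation of a Generalized Regression Function with Functional Dependent Data', *Communications in Statistics – Theory and Methods*, 47, 5795–5811.

Louani, D., and Ould Maouloud, S.M. (2011), 'Large Deviation Results for the Nonparametric Regression Function Estimator on Functional Data', arXiv:1111.5989.

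Lovász, L., and Vempala, S. (2007), 'The Geometry of Logconcave Functions and Sampling Algorithms', *Random Structures & Algorithms*, 30, 307–358.

Matsuoka, D.H., and Torrent, H.S. (2026), 'Strong Consistency of the Local Linear Estimator for a Generalized Regression Function with Dependent Functional Data', arXiv:2603.04690.

Zhou, Z., and Lin, Z. (2016), 'Asymptotic Normality of Locally Modelled Regression Estimator for Functional Data', *Journal of Nonparametric Statistics*, 28, 116–131.

## Appendix 1. Remarks on the hypotheses

From now on, $c$ and $C$ are generic positive constants.

*Sufficient conditions for* (**A3**). Under (**A3**$_P$), take $T_n=1/u_n$ and use Markov's inequality. Under (**A3**$_E$), take $T_n=(3\eta^{-1}\log n)^\alpha$. Then $P_h(U>T_n)=O(n^{-3})$, and
$$u_n\min(U,T_n)\le u_nT_n^{1-1/\alpha}U^{1/\alpha},\qquad u_nT_n^{1-1/\alpha}\to0.$$
Both parts of (**A3**) follow.

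*The setting of BFV.* Their proof rests on three estimates:
$$|\beta|\le Ch\ \text{ on }\{d\le h\},\qquad \mathbb E_hK(d/h)\beta^2\ge ch^2,\qquad \mathbb E_hK(d/h)\beta=o(h).$$
The first two give $\mathbb E_hK(d/h)\ge c$, so $\kappa$ is bounded. With the third, $\mu_h=o(h)$ and $s_h\asymp h$. Hence $Z$ is bounded on the ball and $L_h\to1$. Thus $U\le C(1+|\varepsilon|)$, and a bounded conditional exponential moment gives (**A3**$_E$) with $\alpha=1$.

*Incompatibility of* (**H3**), (**H6**) *and* (**H7**). Let $\mathcal H$ be a normed space. Let $|\delta(x,\chi)|=\|x-\chi\|$ for a seminorm of rank at least two, meaning that its null space has codimension at least two. The set $\{x:\|x-\chi\|>0\}$ is then path-connected. By (**H3**), a continuous $\beta(\cdot,\chi)$ has constant sign on this set and vanishes outside it. Therefore
$$h\,|\mathbb E\beta1_{d\le h}|=h\,\mathbb E|\beta|1_{d\le h}\ge M_2^{-1}\,\mathbb E\beta^21_{d\le h}.$$
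The right side is positive by (**H3**) and (**H6**), so (**H7**) fails.

*Insufficiency of* (**H8**). Let $\beta=\delta(\mathcal X,\chi)$ be uniform on $[-1,1]$, and take the uniform kernel, $m=0$ and $h=(\log n)^2/n$. Let $\varepsilon$ be symmetric and independent of $\mathcal X$, with $\log|\varepsilon|$ standard normal. The hypotheses of BFV hold.

With probability tending to one, the ball contains between $2$ and $2N_n$ observations. The estimator is then $\sum_iW_i\varepsilon_i$ with $\sum_iW_i=1$, so some $|W_i|\ge1/(2N_n)$. By symmetry of the errors, for any $C$ and large $n$,
$$P(|m_{\rm LMRE}(\chi)|>Cu_n)\ge\tfrac14P\big(|\varepsilon|>2C(\log n)^{3/2}\big)=e^{-O((\log\log n)^2)}.$$
This is not summable. Since $h^\nu=o(u_n)$, (1) fails.

## Appendix 2. Preliminary results and proofs of the lemmas

Let $\Phi$ be the standard normal distribution function. We use five published facts.

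**(F1)** A Gaussian measure on a separable Banach space is log-concave: $\gamma(A)\ge\gamma(A_0)^{1-t}\gamma(A_1)^t$ for $0<t<1$ and Borel sets with $(1-t)A_0+tA_1\subset A$. Log-concavity is preserved by conditioning on a convex set and by continuous linear maps. An atomless log-concave law on $\mathbb R$ has a log-concave density (Borell 1974).

**(F2)** If $\xi$ has a log-concave density with mean $\mu$ and variance $s^2$, then this density is at most $1/s$, and $P(|\xi-\mu|\ge ts)\le e^{1-t}$ for $t\ge0$ (Lovász and Vempala 2007, Lemmas 5.5 and 5.7).

**(F3)** A law on $\mathbb R$ with density $g\Phi'$, where $g$ is log-concave, is the image of the standard normal law under a nondecreasing 1-Lipschitz map (Caffarelli 2000).

**(F4)** Let $\mathcal B$ be the unit ball of the Cameron–Martin space of $\gamma$. If $M$ is a Borel set with $\gamma(M)\ge1/2$, then $M+t\mathcal B$ has inner measure at least $\Phi(t)$ for $t\ge0$ (Borell 1975). For each Cameron–Martin unit vector $v$, one can write $\mathcal X=Gv+\mathcal X'$, where $G$ is standard normal and $\mathcal X'$ is Gaussian and independent of $G$ (Bogachev 1998).

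**(F5)** Suppose that $(\log n)^{-1}\log\mathbb E\exp(a\Xi_n\log n)\to a^2/2$ for every real $a$. Then $P(\pm\Xi_n>x)=n^{-x^2/2+o(1)}$ for every $x>0$. This is a case of the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6).

*Proof of Lemma 3.5.* Let $g=f_n1_{U\le T_n}1_{d\le h}$. The probability that truncation changes a term of the sum is at most $N_nP_h(U>T_n)$, which is summable. In particular $P_h(U>T_n)=o(1/N_n)$. As $\mathbb E_hU^3=O(1)$, Hölder's inequality gives
$$\mathbb E_hg-\mathbb E_hf_n=o(N_n^{-2/3})=o(u_n),\qquad \mathbb E_hg^2-\mathbb E_hf_n^2=o(1).\tag{4}$$
We have $|g|\le\min(U,T_n)$ and $|e^x-1-x-x^2/2|\le|x|^3e^{|x|}$. By (**A3**), for every bounded sequence $a_n$,
$$\mathbb Ee^{a_nu_ng}=1+\varphi_\chi(h)\big\{a_nu_n\mathbb E_hg+\tfrac12a_n^2u_n^2\mathbb E_hg^2+O(u_n^3)\big\}.\tag{5}$$

(i) Take $a_n=\pm1$. Since $1+x\le e^x$ and $N_nu_n^2=\log n$,
$$\mathbb E\exp\Big(\pm u_n\sum_i(g_i-\mathbb Eg)\Big)\le n^C.$$
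Hence $P(|\sum_i(g_i-\mathbb Eg)|>(C+2)N_nu_n)\le2n^{-2}$ for large $n$. Together with (4), this proves (i).

(ii) Let $\Xi_n=\sum_ig_i/(N_nu_n\sqrt{v_n})$, and take $a_n=a/\sqrt{v_n}$. By (4) and (5),
$$\log\mathbb E\exp(a\Xi_n\log n)=n\log\big\{1+\varphi_\chi(h)u_n^2(a^2/2+o(1))\big\}=(a^2/2+o(1))\log n.$$
By (F5), $P(\pm\Xi_n>t\sqrt2)=n^{-t^2+o(1)}$. Outside events of summable probability, $D_n(f_n)=u_n\sqrt{v_n}\,\Xi_n$. This proves (ii). ∎

*Proof of Lemma 3.6.* Since $\gamma$ has full support, $\varphi_\chi>0$ on $(0,\infty)$. By (F1), $\log\varphi_\chi$ is concave, hence continuous. The null space of the seminorm is a proper closed subspace. Its translates lie in closed affine hyperplanes, which are $\gamma$-null. So $\varphi_\chi(0+)=0$.

Choose $\Delta\in(0,h)$ with $\varphi_\chi(h-\Delta)=\varphi_\chi(h)/2$, and put $\tau=(h-d)/\Delta$. Concavity of $\log\varphi_\chi$ gives
$$P_h(\tau\ge t)\le2^{-t},\qquad t\ge1.$$
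The function $x\mapsto K^{1/b}(1-x)$ is concave, nonnegative and nondecreasing on $[0,1]$, and positive on $(0,1]$. It follows that
$$K(d/h)\le\max(1,\tau)^bK(1-\Delta/h),\qquad \mathbb E_hK(d/h)\ge\tfrac12K(1-\Delta/h)>0.$$
Thus $\kappa\le2\max(1,\tau)^b$. This bounds an exponential moment of $\kappa^{1/b}$, and gives $\mathbb E_h\kappa^2\le A_b$ for a constant $A_b$.

By (F1), $\beta$ has a log-concave density under $P_h$. In particular $0<s_h<\infty$. The Cauchy–Schwarz inequality gives
$$|\mu_h-\mu_h^\circ|=|\mathbb E_h\kappa(\beta-\mu_h^\circ)|\le A_b^{1/2}s_h^\circ.$$
By the Chebyshev and Cauchy–Schwarz inequalities and the density bound in (F2),
$$\tfrac34\le\mathbb E_h\kappa1_{|\beta-\mu_h|\le2s_h}\le(4A_bs_h/s_h^\circ)^{1/2}.$$
Hence $s_h\ge9s_h^\circ/(64A_b)$. Therefore
$$|Z|\le C_b\big(1+|\beta-\mu_h^\circ|/s_h^\circ\big),\qquad |\rho_h|\le C_b(1+|\rho_h^\circ|).$$
The tail bound in (F2) now bounds an exponential moment of $|Z|$. The joint bound follows by Cauchy–Schwarz. ∎

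*Proof of Lemma 3.7.* We first prove a conditional analogue of the shift inequality of Kuelbs and Li (1998). For a Cameron–Martin unit vector $v$ and real $t$,
$$\pi(\chi+tv)\ge\Phi\big(\Phi^{-1}(\pi(\chi))-|t|\big).\tag{6}$$

Write $\mathcal X=Gv+\mathcal X'$ as in (F4). Let $Q_t$ be the probability with density proportional to $e^{-tG}1_{\|\mathcal X-\chi\|\le h}$ with respect to $P$, and let $F=\{\mathcal X-\chi\in A\}$. For bounded measurable $f$, we have $\mathbb Ef(\mathcal X-tv)=\mathbb Ef(\mathcal X)e^{-tG-t^2/2}$. Consequently
$$\pi(\chi+tv)=Q_t(F),\qquad \frac{\mathrm d}{\mathrm dt}Q_t(F)=-\mathrm{Cov}_{Q_t}(1_F,G).$$
The measures $Q_t$ are equivalent, so (6) is trivial if $\pi(\chi)\in\{0,1\}$. Otherwise write $Q_t(F)=\Phi(a)$, with $a=a(t)$ finite.

Under $Q_t$, the density of $G$ is proportional to
$$e^{-tx}\,P(\|\mathcal X'+xv-\chi\|\le h)\,\Phi'(x).$$
The first two factors are log-concave, the second by (F1). By (F3), $G$ has the law of $\psi(G_0)$, where $G_0$ is standard normal and $\psi$ is nondecreasing and 1-Lipschitz. Among events of given probability, an upper level set of $G$ has the largest covariance with $G$. Hence
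$$\mathrm{Cov}_{Q_t}(1_F,G)\le\mathrm{Cov}(1_{G_0\ge-a},\psi(G_0))\le\mathrm{Cov}(1_{G_0\ge-a},G_0)=\Phi'(a).$$
The second inequality holds because $x-\psi(x)$ is nondecreasing, and two nondecreasing functions of $G_0$ have nonnegative covariance. The same argument applies to $-G$. Thus $|a'(t)|\le1$, which proves (6).

Now let $M=\{\pi\ge1/2\}$, a Borel set by Fubini's theorem. For $t\ge0$, (6) gives $\pi\ge\Phi(-t)$ on $M+t\mathcal B$. By (F4), $\gamma\{\pi<\Phi(-t)\}\le\Phi(-t)$. ∎

## Appendix 3. Proofs of main results

*Proof of Theorem 3.1.* Put $r=m(\mathcal X)-m(\chi)$. By (2), $B_h=\mathbb E_h\kappa(1-\rho_hZ)(r-a\beta)$ for every $a$. The Cauchy–Schwarz inequality and (2) give the bound on $B_h$.

Let $z={}^t(1,Z)$ and $e={}^t(1,-\rho_h)$, so that $|e|=L_h$. Define
$$\widehat\Gamma=\frac1{N_n}\sum_i\kappa_iz_i\,{}^tz_i,\qquad \widehat A=\frac1{N_n}\sum_i\kappa_iz_ir_i,\qquad \widehat E=\frac1{N_n}\sum_i\kappa_iz_i\varepsilon_i.$$
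The value $\beta=0$ corresponds to $z=e$. When $\widehat\Gamma$ is invertible, the normal equations therefore give
$$m_{\rm LMRE}(\chi)-m(\chi)={}^te\,\widehat\Gamma^{-1}(\widehat A+\widehat E).$$
We have $\mathbb E\widehat\Gamma=I$, $\mathbb E\widehat E=0$, $|\mathbb E\widehat A|\le2\omega(h)$ and ${}^te\,\mathbb E\widehat A=B_h$. Applied to each entry, Lemma 3.5(i) gives
$$\widehat\Gamma-I=O_{\rm a.co.}(u_n),\qquad \widehat A-\mathbb E\widehat A=O_{\rm a.co.}(\omega(h)u_n),\qquad \widehat E=O_{\rm a.co.}(u_n).$$
Outside events of summable probability, $\widehat\Gamma$ is thus invertible, with $\widehat\Gamma^{-1}=I+O(u_n)$. Hence
$$m_{\rm LMRE}(\chi)-m(\chi)=B_h+L_hD_n(w\varepsilon/L_h)+O_{\rm a.co.}\big(L_hu_n(\omega(h)+u_n)\big).\tag{7}$$
Since $|1-\rho_hZ|\le L_h\sqrt{1+Z^2}$, we have $|w\varepsilon|/L_h\le U$. Lemma 3.5(i) now proves (i).

The last inequality also gives $V_h=O(L_h^2)$. Conversely, by (2) and $1+Z^2\le U$,
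$$L_h^2=\mathbb E_hw(1-\rho_hZ)\le L_h(\mathbb E_hw^2)^{1/2}(\mathbb E_hU)^{1/2}.$$
Under the assumption of (ii), it follows that $V_h\ge\sigma^2L_h^2/\mathbb E_hU\ge cL_h^2$. The remainder in (7) is then of smaller order than $u_n\sqrt{V_h}$. Lemma 3.5(ii), with $f_n=w\varepsilon/L_h$, proves (ii). ∎

*Proof of Theorem 3.2(i).* Let
$$p_h(\chi)=\min\{P_h(\beta\le0),\,P_h(\beta\ge0)\}.$$
One of these two events is contained in $\{|\beta-\mu_h^\circ|\ge|\mu_h^\circ|\}$. So (F2) gives
$$|\rho_h^\circ|\le1+\log(1/p_h(\chi)).\tag{8}$$

Take $A=\{\theta\le0\}$ in Lemma 3.7. Since $\mathcal X$ is symmetric, $\pi(\chi)+\pi(-\chi)=1$. Since $\gamma$ is symmetric, it follows that $\gamma\{\pi\ge1/2\}\ge1/2$. The same is true for $A=\{\theta\ge0\}$. Hence
$$\gamma\{p_h<q\}\le2q\qquad\text{for all }q>0.\tag{9}$$
Part (i) follows from (8), (9) with $q=e^{-t}$, and Lemma 3.6. ∎

*Proof of Theorem 3.2(ii).* We build deterministic radii $r_1=1>r_2>\cdots$. Given $r_k$, let
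$$\tau_k(\chi)=\min\{r:\varphi_\chi(r)\ge\varphi_\chi(r_k)/2\}\in(0,r_k).$$
Let $r_{k+1}$ be a median of $\tau_k$ under $\gamma$, and put
$$q_k(\chi)=\varphi_\chi(r_{k+1})/\varphi_\chi(r_k).$$
By continuity of $\varphi_\chi$, both $\{q_k\ge1/2\}$ and $\{q_k\le1/2\}$ have $\gamma$-measure at least $1/2$. Apply Lemma 3.7 with $h=r_k$, first to $A=\{y:\|y\|\le r_{k+1}\}$ and then to its complement. For $0<q\le1/2$, this gives
$$\gamma\{q_k<q\}\le q,\qquad \gamma\{1-q_k<q\}\le q.\tag{10}$$

By (9), (10) and the Borel–Cantelli lemma, almost every $\chi$ satisfies $p_{r_k}\ge k^{-2}$ and $q_k\ge k^{-2}$ for all large $k$. For such $k$ and every $h\in[r_{k+1},r_k]$, inclusion of the balls gives
$$p_h\ge q_k\,p_{r_{k+1}}\ge(k+1)^{-4}.$$
By (8),
$$|\rho_h^\circ|\le1+4\log(k+1),\qquad r_{k+1}\le h\le r_k.\tag{11}$$

It remains to compare $k$ with $\ell(h)=-\log\varphi_\chi(h)$. For $i\ge1$, consider the set of $\chi$ for which $1-q_j<2^{-i}$ for more than half of the indices $j\le4^i$. By (10) and Markov's inequality, its measure is at most $2^{1-i}$. So for almost every $\chi$ and all large $i$,
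$$\ell(r_{4^i+1})\ge\sum_{j\le4^i}\log(1/q_j)\ge\sum_{j\le4^i}(1-q_j)\ge2^{i-1}.$$
By monotonicity, $\ell(r_k)\ge\sqrt k/4$ for large $k$. In particular $r_k\to0$, because $\ell$ is finite on $(0,\infty)$.

For $h\in[r_{k+1},r_k]$ we now have $k\le16\,\ell(h)^2$. So (11) gives $\limsup_{h\to0}|\rho_h^\circ|/\Lambda_\chi(h)\le8$. Lemma 3.6 completes the proof. ∎

*Proof of Theorem 3.2(iii).* The coordinates $y_j$ of $\mathcal X-\chi$ are independent, with $y_j\sim N(-\chi_j,\lambda_j)$. Put $R=h^2-d^2$. Under $P_h$ we have $0<R\le h^2$ almost surely.

*Step 1: the local mean.* We apply Stein's identity to a function that vanishes on the boundary of the ball, a known device for truncated laws (see Fischer, Gaunt, and Swan 2023). Fix all coordinates but $y_j$, and let
$$g(y_j)=(1-e^{-R/2\lambda_j})1_{R\ge0}.$$
This function is Lipschitz, and $\lambda_jg'=-y_j(1_{R\ge0}-g)$ almost everywhere. The identity $\mathbb E(y_j+\chi_j)g=\lambda_j\mathbb Eg'$ thus becomes
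$$\mathbb E_hy_j=-\chi_j\,\mathbb E_h(1-e^{-R/2\lambda_j}).\tag{12}$$
Since $\sum_j|\theta_j\chi_j|<\infty$, summation gives
$$\mu_h^\circ=-\mathbb E_hS(R),\qquad S(x)=\sum_j\theta_j\chi_j(1-e^{-x/2\lambda_j}).$$
The function $S$ does not depend on $h$. It is continuous on $[0,\infty)$ with $S(0)=0$, and it can be differentiated term by term on $(0,\infty)$.

Under $\gamma$, the $\chi_j$ are independent $N(0,\lambda_j)$ variables. Hence
$$\int\!\!\int_0^\infty S'(x)^2\,\mathrm dx\,\gamma(\mathrm d\chi)=\sum_j\frac{\theta_j^2}{4\lambda_j}\int_0^\infty e^{-x/\lambda_j}\,\mathrm dx=\frac14\sum_j\theta_j^2<\infty.$$
For almost every $\chi$, it follows that $S(x)^2\le x\int_0^xS'^2=o(x)$ as $x\to0$. The conclusion $S(x)^2=o(x)$ also holds whenever $\sum_j|\theta_j\chi_j|/\sqrt{\lambda_j}<\infty$, by dominated convergence and the bound $1-e^{-a}\le\sqrt a$. In both cases,
$$(\mu_h^\circ)^2=o(\mathbb E_hR).\tag{13}$$

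*Step 2: the local variance.* Fix $j$ with $\theta_j\ne0$. Condition on $|y_j|$ and on the other coordinates, which together determine $d$. The conditional mean and variance of $y_j$ are
$$-|y_j|\tanh(|y_j|\chi_j/\lambda_j)\qquad\text{and}\qquad y_j^2/\cosh^2(y_j\chi_j/\lambda_j).$$
The first formula gives $|\mathbb E_hy_j|\le|\chi_j|\,\mathbb E_hy_j^2/\lambda_j$. If $\chi_j\ne0$, comparison with (12) yields
$$\mathbb E_hy_j^2\ge\lambda_j\,\mathbb E_h(1-e^{-R/2\lambda_j}).$$
By continuity in $\chi_j$, this also holds when $\chi_j=0$. The right side equals $(1/2+o(1))\mathbb E_hR$ as $h\to0$. The formula for the conditional variance then gives
$$(s_h^\circ)^2\ge\frac{\theta_j^2\,\mathbb E_hy_j^2}{\cosh^2(h\chi_j/\lambda_j)}\ge\big(\theta_j^2/2+o(1)\big)\mathbb E_hR.$$
Together with (13), this proves that $\rho_h^\circ\to0$.

*Step 3: other kernels.* There is a finite measure $M$ on $[0,1]$ such that $K(u)=M([u,1])$ for all but countably many $u\in[0,1]$. The variable $d$ has no atoms. So the weighted law $\kappa P_h$ is the mixture $\int P_{th}\,\overline M(\mathrm dt)$, where $\overline M(\mathrm dt)$ is the probability proportional to $\varphi_\chi(th)M(\mathrm dt)$. The variance of a mixture is at least the average of the variances. Therefore
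$$|\mu_h|\le\int|\rho_{th}^\circ|\,s_{th}^\circ\,\overline M(\mathrm dt)\le s_h\sup_{0<r\le h}|\rho_r^\circ|,$$
and $L_h\to1$. ∎

*Proof of Theorem 3.3.* Either form of (**G4**) implies $u_n\to0$. So (**A1**) holds by Lemma 3.6, and $\varphi_\chi(h)\ge1/n$ for large $n$. Moreover
$$U^{1/(b+2)}\le\max\{(1+\kappa)^{1/b},\,1+|Z|+|\varepsilon|\}.$$
Under the first form of (**G4**), Lemma 3.6 therefore gives (**A3**$_E$) with $\alpha=b+2$. Under the second form, conditioning on $\mathcal X$ and using Lemma 3.6 gives $\mathbb E_hU^p=O(1)$, hence (**A3**$_P$).

The result now follows from Theorem 3.1(i) and Theorem 3.2(ii)–(iii). The null sets in Theorem 3.2 do not involve $m$, the errors or the sequence $h_n$. ∎

*Proof of Theorem 3.4.* Let $\mathcal H=\ell^1$ and $\sigma_i=2^{-i^2}$. With independent standard normal $\xi_i$, set
$$\mathcal X=(\sigma_i\xi_i)_{i\ge1},\qquad \theta(x)=\sum_ix_i,\qquad \|x\|=\sup_i\sigma_i|x_i|.$$
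Write $\chi=(\sigma_i\zeta_i)$. By the Borel–Cantelli lemmas, almost every $\chi$ has the following two properties: $|\zeta_i|\le Ci$ for all $i$, with $C$ depending on $\chi$, and $\zeta_j\ge\sqrt{\log j}$ for infinitely many $j$. Fix such a $\chi$. For each large $j$ with the second property, call
$$h=\sigma_j^2\zeta_j/2$$
a *selected radius*.

*Step 1: the leverage.* Under $P_h$, the variables $v_i=\xi_i-\zeta_i$ are independent, each conditioned on $|v_i|\le h/\sigma_i^2$, and $\beta=\sum_i\sigma_iv_i$. The variable $v_j+\zeta_j/2$ has density proportional to $e^{-x\zeta_j/2-x^2/2}$ on $[0,\zeta_j]$. It is therefore stochastically smaller than an exponential variable with mean $2/\zeta_j$. This gives
$$|\mathbb E_hv_j|\ge\frac{\zeta_j}2-\frac2{\zeta_j},\qquad \mathrm{Var}_h\,v_j\le\frac9{\zeta_j^2},\qquad P_h(d<h/2)\le e^{-\zeta_j^2/8}.\tag{14}$$

For $i<j$, we have $\sigma_i|v_i|\le h/\sigma_{j-1}=\sigma_j\zeta_j4^{-j}$. For $i>j$, we have $\mathbb E_hv_i^2\le1+\zeta_i^2$. So the $L^2(P_h)$ norm of $\sum_{i\ne j}\sigma_iv_i$ is $O(\sigma_jj^24^{-j})=o(\sigma_j/\zeta_j)$. By (14),
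$$L_h\ge(1+o(1))\,\zeta_j^2/6\ge(1+o(1))(\log j)/6.$$

*Step 2: the small ball probability.* For $i\le j$,
$$P(|v_i|\le h/\sigma_i^2)\ge2h\,\Phi'(|\zeta_i|+1)\ge e^{-Cj^2}.$$
For $i>j$ and large $j$, we have $h/\sigma_i^2\ge4^{2i-1}/2\ge|\zeta_i|+i$. The product of the corresponding probabilities is thus at least $\prod_iP(|\xi_i|\le i)>0$. Hence $-\log\varphi_\chi(h)=O(j^3)$. By Step 1, $L_h\ge\Lambda_\chi(h)/19$ at all small selected radii.

*Step 3: the regression operator.* After finitely many selected radii are discarded, the shells $\{h/2\le\|x-\chi\|\le h\}$ are disjoint. On each shell, put $m(x)=\|x-\chi\|^\nu\,\mathrm{sign}\,w(x)$, where $w$ is the equivalent weight for that radius. Put $m=0$ elsewhere. Then $m(\chi)=0$ and $\omega(h)\le h^\nu$ for all $h$.

For the uniform kernel, $\mathbb E_hw^2=L_h^2$, and Lemma 3.6 gives $\mathbb E_hw^4\le CL_h^4$. By Hölder's inequality, $\mathbb E_h|w|\ge cL_h$. Using (14), at small selected radii we get
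$$B_h\ge(h/2)^\nu\,\mathbb E_h|w|-2h^\nu L_h\,P_h(d<h/2)^{1/2}\ge cL_hh^\nu.$$

*Step 4: the bandwidths.* Let $h_n$ tend to zero through the selected radii, so slowly that $N_n\ge\sqrt n$ for large $n$. Then (**G4**) holds, and so do (**A1**)–(**A3**), as in the proof of Theorem 3.3. Here $V_h=L_h^2$. The one-sided form of Theorem 3.1(ii), with $t=1/\sqrt2$, gives
$$\sum_nP\big(m_{\rm LMRE}(\chi)-m(\chi)>B_h+L_hu_n\big)=\infty.$$
By Steps 2 and 3, $B_h+L_hu_n\ge c\,\Lambda_\chi(h)(h^\nu+u_n)$ for large $n$. This proves the theorem. ∎
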